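# THE SHARP BLOW-UP RATE FOR MONOTONE OPERATORS IN GENERALIZED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J$ be a monotone operator on a convex body $A\subset\mathbb R^n$, upper hemi-continuous along line segments and with compact convex values. Suppose that its size at interior points is at most $\omega(\operatorname{dist}(\cdot,\partial A))$, where $\omega$ is non-increasing. If $\int_0^1\sqrt{\omega(s)/s}\,ds<\infty$, the generalized quasi-variational inequality for $J$ is solvable for every continuous constraint map with compact convex values. On a class of bodies that includes the circular cylinder in $\mathbb R^3$, we construct an unsolvable problem for every $\omega$ for which the integral diverges. On these bodies the threshold is the same for $N$-cyclically monotone operators for every finite $N$, but for subdifferentials it is $\int_0^1\omega(s)\,ds<\infty$. Under a coercivity condition, the existence theorem extends to bounded non-compact convex sets in normed spaces.

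*2020 Mathematics Subject Classification:* 47H04, 47H05, 47J20, 49J40, 52A20.

*Keywords:* Generalized quasi-variational inequalities, upper hemi-continuous operators, unbounded monotone operators, cyclic monotonicity, Dini condition.

## 1. Introduction

We determine how far the boundedness of the operator can be relaxed in existence theorems for monotone generalized quasi-variational inequalities. The data are a convex subset $A$ of a real normed space $G$, set-valued maps $J:A\to2^{G^*}$ and $L:A\to2^A$, and a convex function $g:A\to\mathbb R$. The problem is to find $\hat b$ and $\hat w$ with

$$\hat b\in L(\hat b),\quad \hat w\in J(\hat b),\quad \langle \hat w,\hat b-a\rangle+g(\hat b)-g(a)\le0\quad\text{for all }a\in L(\hat b).\tag{1.1}$$

In 1982, Chan and Pang [4] treated upper semi-continuous operators in $\mathbb R^n$. In 1985, Shih and Tan [13] treated monotone operators that are semi-continuous only along lines, assuming that an auxiliary set defined by $J$ and $L$ is open. Chowdhury [5] continued this line of work for pseudo-monotone type II operators on non-compact sets. His Theorem 3.2 concerns a continuous $L$ and an operator that is upper hemi-continuous along segments. It places two further regularity conditions on $J$: the range $J(A)$ is bounded (part of hypothesis (3)), and $J$ is upper semi-continuous at suitable points of the sets $L(b)$ (hypothesis (7)).

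Other existence theorems assume that the constraint sets are full-dimensional, that $A$ is a polytope, or that $J$ and $L$ satisfy a joint semi-continuity condition (see [2], [3], [6]). For bounded monotone operators, the classical method of Mosco [11] needs no such assumption. We know of no earlier result on the rate at which an unbounded operator may grow.

We work with monotone operators, drop hypothesis (7), and allow $J$ to have size $\omega(s)$ at depth $s$ inside $A$. The relevant conditions are

$$\int_0^1\sqrt{\frac{\omega(s)}{s}}\,ds<\infty\tag{1.2}$$

and the weaker

$$\int_0^1\omega(s)\,ds<\infty.\tag{1.3}$$

For bounded $A$ and continuous $g$, and under the coercivity condition of [5], Theorem 3.1 shows that (1.2) suffices for monotone operators and that (1.3) suffices for cyclically monotone ones. Theorem 3.2 shows that neither condition can be weakened on a convex body with a *rolling edge* (Definition 2.4), such as a cylinder. The examples for (1.2) can be made $N$-cyclically monotone for any prescribed finite $N$. Thus, for $\omega(s)=s^{-1}(\log(1/s))^{-p}$ near $0$, solvability on such a body is guaranteed exactly for $p>2$ when $N$ is finite, and exactly for $p>1$ when $N=\infty$.

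The fixed point scheme in Theorem 3.1 is that of [11]. The new ingredient is a chain of monotonicity inequalities across all dyadic depths. A single link resembles the familiar computation behind the $\frac12$-Hölder dependence of a projection on the convex set (see [1]). The example for (1.3) is a quantitative form of the discontinuity of convex functions at curved boundaries (see [8]). The example for (1.2) needs a different mechanism, since it must also work when (1.3) holds and every potential with that growth is continuous.

## 2. Preliminaries

Throughout, $A$ is a nonempty bounded convex subset of a real normed space $G$, and $g:A\to\mathbb R$ is continuous and convex. Set-valued maps have nonempty values, and are *continuous* if they are both upper and lower semi-continuous. A *convex body* is a compact convex subset of $\mathbb R^n$ with interior points, and $|\cdot|$ is the Euclidean norm.

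We call $J:A\to2^{G^*}$ *admissible* if its values are convex and weak* compact and it is upper hemi-continuous along segments. The last condition means that, for each $v\in G$, the function $z\mapsto\max_{u\in J(z)}\langle u,v\rangle$ is upper semi-continuous on every line segment in $A$.

For $N\ge2$, the operator $J$ is *$N$-cyclically monotone* if

$$\sum_{i=1}^N\langle u_i,z_i-z_{i+1}\rangle\ge0\quad\text{whenever }u_i\in J(z_i)\text{ and }z_{N+1}=z_1 .$$

The case $N=2$ is monotonicity. We say that $J$ is *cyclically monotone*, or $\infty$-cyclically monotone, if this holds for all $N$.

A *gauge* is a non-increasing function $\omega:(0,\infty)\to(0,\infty)$. We write

$$s_k=2^{-k},\qquad\omega_k=\omega(s_k),\qquad\eta_k=\sqrt{s_k\omega_k}.$$

The integral of $\sqrt{\omega(s)/s}$ over $[s_{k+1},s_k]$ lies between $\eta_k/2$ and $\eta_{k+1}$. Hence (1.2) is equivalent to $\sum\eta_k<\infty$. In the same way, (1.3) is equivalent to $\sum\eta_k^2<\infty$.

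We use four known theorems.

- **Fan [7].** Let $C\subset G$ be compact and convex, and let $F(a)\subset C$ be closed for each $a\in C$. If $co(B)\subset\bigcup_{a\in B}F(a)$ for every finite $B\subset C$, then the sets $F(a)$ have a common point.
- **Kneser [10].** Let $X$ be convex, and let $Y$ be compact and convex in a Hausdorff topological vector space. If $f:X\times Y\to\mathbb R$ is concave in $x$, and convex and lower semi-continuous in $y$, then $\min_y\sup_xf=\sup_x\min_yf$.
- **Himmelberg [9].** An upper semi-continuous map $A\to2^A$ with closed convex values, all contained in one compact subset of $A$, has a fixed point.
- **Rockafellar [12].** A cyclically monotone operator is contained in the subdifferential of a proper convex function.

The first lemma is the standard Minty argument (compare [5, Lemma 2.1] and [13]).

**Lemma 2.1.** *Let $J$ be admissible and monotone, and let $C\subset A$ be nonempty, compact and convex. For $x\in C$ the following are equivalent:*

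(i) *some $w\in J(x)$ satisfies $\langle w,x-a\rangle+g(x)-g(a)\le0$ for all $a\in C$;*

(ii) *$\langle u,x-a\rangle+g(x)-g(a)\le0$ for all $a\in C$ and $u\in J(a)$;*

(iii) *$\min_{u\in J(a)}\langle u,x-a\rangle+g(x)-g(a)\le0$ for all $a\in C$.*

*The set $S(C)$ of these points is nonempty, compact and convex.*

*Proof.* Monotonicity gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Assume (iii) and put $a_t=x+t(a-x)$ for $a\in C$ and $0<t\le1$. Applying (iii) at $a_t$ and using the convexity of $g$, we get

$$\min_{u\in J(a_t)}\langle u,x-a\rangle+g(x)-g(a)\le0 .$$

By upper hemi-continuity this also holds at $t=0$. Kneser's theorem now gives (i).

Let $F(a)$ be the closed convex set of those $x\in C$ that satisfy the inequality in (ii) for the given $a$ and all $u\in J(a)$. If $x=\sum\lambda_ia_i$ is a convex combination and $u_i\in J(a_i)$, then

$$\sum_i\lambda_i\big[\langle u_i,x-a_i\rangle+g(x)-g(a_i)\big]\le-\frac12\sum_{i,j}\lambda_i\lambda_j\langle u_i-u_j,a_i-a_j\rangle\le0 .$$

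So $x$ lies in some $F(a_i)$, and Fan's theorem applies to $S(C)=\bigcap_{a\in C}F(a)$. □

The next lemma is immediate for bounded operators. It is the only place where the existence proof uses the growth condition.

**Lemma 2.2.** *Let $J$ be admissible and monotone. Suppose that, for some $a_*\in A$ and some gauge $\omega$,*

$$\|u\|\le\omega(s)\quad\text{whenever }a\in A,\ 0<s\le1,\ u\in J\big((1-s)a+sa_*\big).\tag{2.1}$$

*Assume either that (1.2) holds, or that $J$ is cyclically monotone and (1.3) holds. If $x_j\to x$ and $a_j\to a$ in $A$ and $w_j\in J(x_j)$, then*

$$\limsup_j\,\langle w_j,a_j-x_j\rangle\le\max_{u\in J(a)}\langle u,a-x\rangle .\tag{2.2}$$

*Proof.* We may assume that $a_*=0$. Let $R$ be a bound for the norm on $A$.

**Case 1.** Suppose that (1.2) holds. Put $\theta_p=\sum_{k>p}\eta_k$ and fix $p\ge1$ with $\theta_p<1/2$. We claim that, for all $y,z\in A$,

$$\langle w,z-y\rangle\le\langle u,z-y\rangle+4R\theta_p\quad\text{if }w\in J(y),\ u\in J\Big((1-s_p)\frac{y+z}2\Big).\tag{2.3}$$

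Put $d=z-y$ and, for $k\ge p$,

$$t_k=\tfrac12-\theta_p+\theta_k,\qquad z_k=(1-s_k)(y+t_kd).$$

The numbers $t_k$ decrease from $1/2$ to a positive limit, so $y+t_kd\in A$. Let $u_p=u$ and choose $u_k\in J(z_k)$ for $k>p$. Then $\|u_k\|\le\omega_k$, and

$$z_k-z_{k+1}=(1-s_k)\eta_{k+1}d-s_{k+1}(y+t_{k+1}d).$$

Monotonicity at $z_k$ and $z_{k+1}$ gives

$$(1-s_k)\eta_{k+1}\langle u_{k+1}-u_k,d\rangle\le2Rs_{k+1}\omega_{k+1}=2R\eta_{k+1}^2 .$$

Thus $\langle u_{k+1}-u_k,d\rangle\le4R\eta_{k+1}$. Summing, we find that $\langle u_k,d\rangle\le\langle u,d\rangle+4R\theta_p$ for all $k\ge p$.

Next, $z_k-y=t_kd-s_k(y+t_kd)$. Monotonicity at $z_k$ and $y$ therefore gives

$$t_k\langle w-u_k,d\rangle\le Rs_k(\omega_k+\|w\|).$$

The right side tends to $0$ and $\lim t_k>0$. This proves (2.3).

Now put $d_j=a_j-x_j$, and choose $v_j\in J\big((1-s_p)(x_j+a_j)/2\big)$ and $v\in J((1-s_p)a)$. By monotonicity, $\langle v-v_j,\frac12d_j+a-a_j\rangle\ge0$. Together with (2.3), this yields

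$$\langle w_j,d_j\rangle\le\langle v_j,d_j\rangle+4R\theta_p\le\langle v,d_j\rangle+4\omega_p\|a-a_j\|+4R\theta_p .$$

Hence

$$\limsup_j\,\langle w_j,d_j\rangle\le\max_{v\in J((1-s_p)a)}\langle v,a-x\rangle+4R\theta_p .$$

Letting $p\to\infty$ and using upper hemi-continuity on the segment $[0,a]$, we obtain (2.2).

**Case 2.** Suppose that $J$ is cyclically monotone and (1.3) holds. Then $J\subset\partial f$ for a convex function $f$ that is finite on $A$. By (2.1), $f$ is $\omega_k$-Lipschitz on $(1-s_k)A$. These sets increase with $k$. So the functions $f_k(z)=f((1-s_k)z)$ are continuous on $A$ and satisfy $|f_{k+1}-f_k|\le R\eta_{k+1}^2$. They therefore converge uniformly.

For $w\in J(z)$ we have

$$f(z)-s_k\langle w,z\rangle\le f_k(z)\le(1-s_k)f(z)+s_kf(0).$$

So the limit is $f$, and $f$ is continuous on $A$. For any $u\in J(a)$,

$$\langle w_j,a_j-x_j\rangle\le f(a_j)-f(x_j)\longrightarrow f(a)-f(x)\le\langle u,a-x\rangle .\qquad□$$

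When the integrals diverge, the following one-dimensional profiles exist.

**Lemma 2.3.** *Let $\omega$ be a gauge and let $r,M,\varepsilon>0$.*

(a) *If (1.2) fails, there are continuous non-increasing functions $\rho,\varphi:\mathbb R\to[0,\infty)$, vanishing on $[r,\infty)$, with the following properties: $\rho\le\omega$ on $(0,\infty)$; $\int_0^\infty\rho\le\varepsilon$; $\varphi=1$ on $(-\infty,r']$ for some $r'>0$; and*

$$M^2\big(\varphi(s)-\varphi(s')\big)^2\le\big(\rho(s)-\rho(s')\big)(s'-s)\quad\text{for all }s,s'.\tag{2.4}$$

(b) *If (1.3) fails, there is a continuous non-increasing function $\rho:\mathbb R\to[0,\infty)$, vanishing on $[r,\infty)$, with $\rho\le\omega$ on $(0,\infty)$ and $\int_0^\infty\rho=1$.*

*Proof.* (a) Choose $p$ with $s_p\le r$. Put $\Delta_p=\omega_p$ and $\Delta_k=\omega_k-\omega_{k-1}\ge0$ for $k>p$. Since $\omega_k=\sum_{i=p}^k\Delta_i$, we have

$$\eta_k\le\sum_{i=p}^k2^{-(k-i)/2}\sqrt{s_i\Delta_i}.$$

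As $\sum\eta_k=\infty$, it follows that $\sum\sqrt{s_i\Delta_i}=\infty$. A divergent series of non-negative terms still diverges when its terms are truncated at a positive level. Hence there are $q\ge p$ and numbers $\alpha_p,\dots,\alpha_q$ with

$$0\le\alpha_k\le\min\Big\{\sqrt{s_{k+1}\Delta_k},\ \frac{\varepsilon}{2M}\Big\},\qquad\sum_{k=p}^q\alpha_k=M .$$

Let $\varphi$ and $\rho$ be continuous, zero on $[s_p,\infty)$ and constant on $(-\infty,s_{q+1}]$, with

$$\varphi'=-\frac{\alpha_k}{Ms_{k+1}},\qquad\rho'=-\frac{\alpha_k^2}{s_{k+1}^2}\qquad\text{on }(s_{k+1},s_k),\quad p\le k\le q .$$

Then $\varphi=1$ on $(-\infty,s_{q+1}]$. Since $M^2\varphi'^2=-\rho'$ almost everywhere, the Cauchy–Schwarz inequality gives (2.4).

On $[s_{k+1},s_k]$ the function $\rho$ drops by $\alpha_k^2/s_{k+1}\le\Delta_k$. So $\rho\le\omega_k\le\omega$ on that interval, and $\rho\le\omega_q\le\omega$ on $(0,s_{q+1}]$. Finally,

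$$\int_0^\infty\rho(s)\,ds=\int_0^\infty s|\rho'(s)|\,ds\le2\sum_k\alpha_k^2\le\varepsilon .$$

(b) For $\gamma>0$ and $s\ge0$, let $\rho_\gamma(s)$ be the mean of $\omega\mathbf 1_{(0,r)}$ over $[s+\gamma,s+2\gamma]$. Put $\rho_\gamma(s)=\rho_\gamma(0)$ for $s<0$. This function has all the required properties except possibly the last. For small $\gamma$ we have $\int_0^\infty\rho_\gamma\ge\int_{2\gamma}^r\omega\ge1$, and we divide $\rho_\gamma$ by $\int_0^\infty\rho_\gamma$. □

**Definition 2.4.** A convex body $A$ *has a rolling edge* if there are affine functions $h_\tau$ with $|\nabla h_\tau|=1$, points $c_\tau$ and nonzero vectors $d_\tau$, all depending continuously on $\tau\in[0,1]$, such that $h_\tau\ge0$ on $A$ and the faces $Z_\tau=\{z\in A:h_\tau(z)=0\}$ satisfy

$$c_\tau\pm2d_\tau\in Z_\tau\quad(0\le\tau\le1),\qquad Z_\tau\cap Z_0=\emptyset\quad(0<\tau\le1).$$

The cylinder $\{x^2+y^2\le1,\ |t|\le1\}$ has a rolling edge, given by

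$$h_\tau=1-x\cos\tau-y\sin\tau,\qquad c_\tau=(\cos\tau,\sin\tau,0),\qquad d_\tau=(0,0,\tfrac12).$$

So does the set of positive semidefinite $m\times m$ matrices of trace one, regarded as a body in its affine hull, when $m\ge4$. In that case let $Z_\tau$ consist of the matrices whose range lies in the span of $e_1\cos\tau+e_3\sin\tau$ and $e_2\cos\tau+e_4\sin\tau$.

## 3. Generalized quasi-variational inequalities for unbounded monotone and upper hemi-continuous operators

We begin with the existence theorem. Its last hypothesis is the coercivity condition of [5], which holds with $K=A$ when $A$ is compact.

**Theorem 3.1.** *Let $A$ be a nonempty bounded convex subset of a real normed space $G$. Let $L:A\to2^A$, $J:A\to2^{G^*}$ and $g:A\to\mathbb R$ satisfy the following conditions:*

(1) *$L$ is continuous and has compact convex values;*

(2) *$g$ is continuous and convex;*

(3) *$J$ is admissible and monotone, and satisfies (2.1) for some $a_*\in A$ and some gauge $\omega$;*

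(4) *either (1.2) holds, or $J$ is cyclically monotone and (1.3) holds;*

(5) *there are a compact set $K\subset A$ and a point $a_0\in K$ such that every $b\in A\setminus K$ satisfies $a_0\in L(b)$ and $\min_{u\in J(a_0)}\langle u,b-a_0\rangle+g(b)-g(a_0)>0$.*

*Then problem (1.1) has a solution with $\hat b\in K$.*

*Proof.* Put $T(b)=S(L(b))$. By Lemma 2.1, the values of $T$ are nonempty, compact and convex.

**Step 1.** *The graph of $T$ is closed in $A\times A$.* Let $b_j\to b$ and $x_j\to x$, with $x_j\in T(b_j)$. Upper semi-continuity of $L$ gives $x\in L(b)$. Given $a\in L(b)$, lower semi-continuity gives points $a_j\in L(b_j)$ with $a_j\to a$. By Lemma 2.1(i), there are $w_j\in J(x_j)$ with

$$\langle w_j,a_j-x_j\rangle\ge g(x_j)-g(a_j).$$

Lemma 2.2 now yields $\max_{u\in J(a)}\langle u,a-x\rangle\ge g(x)-g(a)$. This is condition (iii) of Lemma 2.1, so $x\in T(b)$.

**Step 2.** *$T$ has a fixed point in $K$.* If $b\notin K$, then $a_0\in L(b)$, and Lemma 2.1(iii) together with (5) gives $T(b)\subset K$. If $b\in K$, then $T(b)$ lies in the compact set $L(K)$. So all values of $T$ lie in the compact set $K\cup L(K)\subset A$, and $T$ is upper semi-continuous by Step 1.

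Himmelberg's theorem gives a point $\hat b\in T(\hat b)$. It lies in $K$, because $T$ maps $A\setminus K$ into $K$. By Lemma 2.1(i) it solves (1.1). □

We now show that both integral conditions are best possible, even for single-valued strongly monotone operators.

**Theorem 3.2.** *Let $A\subset\mathbb R^n$ be a convex body with a rolling edge, and let $\omega$ be a gauge. Suppose that either*

(1) *$2\le N<\infty$ and (1.2) fails, or*

(2) *$N=\infty$ and (1.3) fails.*

*Then there are a map $J:A\to\mathbb R^n$ and a continuous map $L:A\to2^A$, whose values are line segments, such that*

(a) *$J$ is strongly monotone and $N$-cyclically monotone;*

(b) *$J$ is continuous on $A\setminus Z_0$, and its restriction to every polytope in $A$ is continuous;*

(c) *$|J(z)|\le\omega(\operatorname{dist}(z,\partial A))$ for every interior point $z$ of $A$;*

(d) *problem (1.1) with $g=0$ has no solution.*

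*Proof.* Translate $A$ so that $c_0=0$, and put

$$R=\max_{z\in A}|z|,\qquad e=d_0/|d_0|,\qquad\delta=|d_0|/2,\qquad D(z)=\operatorname{dist}(z,\partial A).$$

After restricting $\tau$ to a short initial interval and rescaling that interval to $[0,1]$, we may assume that

$$\langle e,d_\tau\rangle\ge\delta,\qquad\langle e,c_\tau-d_\tau\rangle<0\qquad(0\le\tau\le1).\tag{3.1}$$

Note that $|d_\tau|\le R$ and that $D\le R$ on $A$.

It suffices to obtain (c) in the weaker form $|J|\le2\omega(D)+\text{const}$. Indeed, $\omega(D)\ge\omega(R)>0$, and multiplying $J$ by a positive constant preserves (a), (b) and (d).

**Step 1.** *The constraint map.* Put

$$C_\tau=[c_\tau-d_\tau,\,c_\tau+d_\tau],\qquad\tau(b)=\min\{1,\max\{0,\langle e,b\rangle\}\},\qquad L(b)=C_{\tau(b)} .$$

Then $L$ is continuous. We claim that (d) holds whenever

$$\langle J,d_0\rangle<0\ \text{ on }C_0,\qquad\langle J,d_\tau\rangle>0\ \text{ on }C_\tau\quad(0<\tau\le1).\tag{3.2}$$

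Suppose that $b$ is a solution. If $\tau(b)=0$, the first inequality forces $b$ to be the endpoint $d_0$ of $C_0$. But $\tau(d_0)>0$. If $\tau=\tau(b)>0$, the second inequality forces $b=c_\tau-d_\tau$. But then $\tau(b)=0$ by (3.1). This proves the claim.

**Step 2.** *Thin caps along the rolling edge.* For $j\ge1$ put

$$I_j=\Big[\frac1{j+1},\frac1j\Big],\qquad\sigma_j=\min_{\tau\in I_j}h_\tau .$$

Each $\sigma_j$ is concave and $1$-Lipschitz on $\mathbb R^n$. On $A$, the function $h_\tau$ is the distance to a supporting hyperplane, so $\sigma_j\ge D$ on $A$. Moreover, $\sigma_j=0$ on $Z_\tau$ for $\tau\in I_j$, and $\min_{Z_0}\sigma_j>0$ by compactness.

In both cases of the theorem $\omega$ is unbounded, so we can choose $r_j$ with

$$0<r_j<\min\Big\{\frac1j,\ \min_{Z_0}\sigma_j\Big\},\qquad\omega(r_j)\ge2^j .$$

Define the caps $U_j=\{z\in A:\sigma_j(z)\le r_j\}$. None of them meets $Z_0$. Since $\sigma_j\to h_0$ uniformly on $A$ and $r_j\to0$, a compact subset of $A\setminus Z_0$ meets only finitely many caps. In particular, each point of $A$ lies in only finitely many. By the concavity of $\sigma_j$, a polytope in $A$ that meets $U_j$ has a vertex in $U_j$. We have shown:

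$(*)$ *Every polytope in $A$, and every compact subset of $A\setminus Z_0$, meets only finitely many caps.*

Given numbers $r_j'>0$, to be specified below, convolve $\sigma_j$ with a smooth probability density supported in the ball of radius $r_j'/2$ about $0$, and add $r_j'/2$. The result $\hat\sigma_j$ is smooth, concave and $1$-Lipschitz, and $\sigma_j\le\hat\sigma_j\le\sigma_j+r_j'$. Thus

$$\hat\sigma_j\ge D\ \text{ on }A,\qquad\hat\sigma_j>r_j\ \text{ on }A\setminus U_j,\qquad\hat\sigma_j\le r_j'\ \text{ on }Z_\tau\quad(\tau\in I_j).\tag{3.3}$$

For a profile $\rho_j$ from Lemma 2.3 with $r=r_j$, put

$$F_j(z)=\int_{\hat\sigma_j(z)}^\infty\rho_j(s)\,ds,\qquad\text{so that}\qquad\nabla F_j=-\rho_j(\hat\sigma_j)\nabla\hat\sigma_j .$$

The function $F_j$ is a convex non-increasing $C^1$ function of the concave function $\hat\sigma_j$, so it is convex and $C^1$. It vanishes near each point of $A\setminus U_j$, and $|\nabla F_j|\le\rho_j(D)$ on $A$.

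**Step 3.** *The operator in case (1).* Put

$$\kappa=\frac{\delta}{8R^2},\qquad M_j^2=\frac{2^jN^2}{\kappa},\qquad\varepsilon_j=\frac{2^{-j}\delta}8 .$$

Condition (1.2) also fails for the gauge $2^{-j}\omega$. Apply Lemma 2.3(a) to this gauge with the parameters $r_j,M_j,\varepsilon_j$. This gives $\rho_j$, $\varphi_j$ and the number $r_j'$ to be used in Step 2. Put $\Phi_j=\varphi_j\circ\hat\sigma_j$ and

$$J(z)=\kappa z-\frac e2+\sum_{j\ge1}\big(\nabla F_j(z)+\Phi_j(z)e\big).$$

The $j$-th summand is continuous and vanishes on $A\setminus U_j$. By $(*)$, $J$ is well defined and satisfies (b).

*Growth.* Let $z$ be an interior point. If $\Phi_j(z)\ne0$, then $D(z)<r_j$, so $\Phi_j(z)\le1\le2^{-j}\omega(D(z))$. Also $|\nabla F_j(z)|\le2^{-j}\omega(D(z))$. Hence $|J|\le\kappa R+\frac12+2\omega(D)$, as required.

*Signs.* On $C_0$ the sum vanishes, so $\langle J,d_0\rangle\le\delta/8-\delta/2<0$. Now let $z\in C_\tau$ with $\tau\in I_i$. Then $\Phi_i(z)=1$ by (3.3). Since $z-d_\tau\in A$ and $0\le F_j\le\varepsilon_j$ on $A$, convexity gives

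$$\langle\nabla F_j(z),d_\tau\rangle\ge F_j(z)-F_j(z-d_\tau)\ge-\varepsilon_j\quad\text{for every }j .$$

Therefore $\langle J(z),d_\tau\rangle\ge-\delta/8+\delta/2-\delta/8>0$. So (3.2) holds, and (d) follows.

*Monotonicity.* Let $z_1,\dots,z_N\in A$ and $z_{N+1}=z_1$, and put $\ell=\sum_i|z_i-z_{i+1}|$. The constant $-e/2$ contributes nothing to the cyclic sum. The linear term contributes

$$\sum_i\langle\kappa z_i,z_i-z_{i+1}\rangle=\frac\kappa2\sum_i|z_i-z_{i+1}|^2\ge\frac{\kappa\ell^2}{2N}.\tag{3.4}$$

Fix $j$, and put $y_i=\hat\sigma_j(z_i)$ and $o_j=\max_i\varphi_j(y_i)-\min_i\varphi_j(y_i)$. Subtracting a constant from $\Phi_j$ does not change its cyclic sum, so

$$\sum_i\Phi_j(z_i)\langle e,z_i-z_{i+1}\rangle\ge-o_j\ell .\tag{3.5}$$

The concavity of $\hat\sigma_j$ gives

$$\sum_i\langle\nabla F_j(z_i),z_i-z_{i+1}\rangle\ge\sum_i\rho_j(y_i)(y_{i+1}-y_i).$$

Let $v_1<\dots<v_m$, where $m\le N$, be the distinct values of the $y_i$. Split each step from $y_i$ to $y_{i+1}$ into the gaps $[v_l,v_{l+1}]$ that it crosses. The cycle crosses each gap upwards as often as downwards, and at least once in each direction. Because $\rho_j$ is non-increasing, an upward crossing contributes at least $\rho_j(v_l)(v_{l+1}-v_l)$, and a downward crossing contributes at least $-\rho_j(v_{l+1})(v_{l+1}-v_l)$. By (2.4) and the Cauchy–Schwarz inequality,

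$$\sum_i\langle\nabla F_j(z_i),z_i-z_{i+1}\rangle\ge M_j^2\sum_{l<m}\big(\varphi_j(v_l)-\varphi_j(v_{l+1})\big)^2\ge\frac{M_j^2o_j^2}{N}.\tag{3.6}$$

By (3.5) and (3.6), the $j$-th summand of $J$ contributes at least

$$\frac{M_j^2o_j^2}N-o_j\ell\ge-\frac{N\ell^2}{4M_j^2}=-2^{-j}\frac{\kappa\ell^2}{4N}.$$

Summing over $j$ and adding (3.4), we obtain

$$\sum_i\langle J(z_i),z_i-z_{i+1}\rangle\ge\frac{\kappa\ell^2}{4N}.$$

So $J$ is $N$-cyclically monotone. The cycle $z,z',\dots,z'$ gives $\langle J(z)-J(z'),z-z'\rangle\ge(\kappa/N)|z-z'|^2$, which completes (a).

**Step 4.** *The operator in case (2).* Now put

$$\lambda=\frac1{8R},\qquad t(z)=\lambda\langle e,z\rangle,\qquad\varepsilon=\frac{\lambda\delta}4,\qquad\kappa=\frac{\varepsilon}{R^2}.$$

Then $|t|\le1/8$ on $A$ and $\varepsilon<1/4$. Take $\rho_j$ from Lemma 2.3(b) with $r=r_j$, and choose $r_j'>0$ with $\int_{r_j'}^\infty\rho_j\ge1-\varepsilon$. By (3.3), we have $0\le F_j\le1$ on $A$, and $F_j\ge1-\varepsilon$ on $Z_\tau$ for $\tau\in I_j$.

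We combine the $F_j$ by the usual regularized maximum

$$m_\gamma(x,y)=\frac{x+y+\chi_\gamma(x-y)}2,\qquad\chi_\gamma(v)=\begin{cases}|v|,&|v|\ge\gamma,\\ (v^2+\gamma^2)/(2\gamma),&|v|<\gamma.\end{cases}$$

This function is convex and $C^1$, and its partial derivatives are non-negative with sum $1$. It lies between $\max\{x,y\}$ and $\max\{x,y\}+\gamma$, and it equals $\max\{x,y\}$ when $|x-y|\ge\gamma$. Define an increasing sequence of convex $C^1$ functions by

$$f_0=\tfrac12-t,\qquad f_j=m_{2^{-j}\varepsilon}(f_{j-1},F_j+t).$$

On $A$ we have $f_{j-1}-t\ge f_0-t\ge1/4$. Hence $f_j=f_{j-1}$ near each point of $A\setminus U_j$. So $f_j$ and $\nabla f_j$ are eventually independent of $j$ on each of the sets in $(*)$. Denote their limits on $A$ by $f$ and $P$, and put

$$J(z)=P(z)+\kappa z .$$

Then (b) holds. The vector $P(z)$ is a subgradient of $f$ at $z$, which gives (a). It is also a convex combination of $-\lambda e$ and the vectors $\nabla F_j(z)+\lambda e$. So $|J|\le\omega(D)+\lambda+\kappa R$ at interior points.

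It remains to check (3.2). On $C_0$ we have $P=-\lambda e$, so $\langle J,d_0\rangle\le-4\varepsilon+\varepsilon<0$. Induction on $j$ shows that $f\le1+\varepsilon+t$ on $A$. For $\tau\in I_j$ we also have $f\ge F_j+t\ge1-\varepsilon+t$ on $Z_\tau$. Hence, for $z\in C_\tau$ with $\tau>0$,

$$\langle P(z),d_\tau\rangle\ge f(z)-f(z-d_\tau)\ge\lambda\langle e,d_\tau\rangle-2\varepsilon\ge2\varepsilon .$$

Thus $\langle J(z),d_\tau\rangle\ge\varepsilon>0$, and Step 1 gives (d). □

The two theorems together give the exact thresholds.

**Corollary 3.3.** *Let $A$ be a convex body with a rolling edge, let $\omega$ be a gauge, and let $N\in\{2,3,\dots,\infty\}$. The following are equivalent:*

(a) *Problem (1.1) with $g=0$ is solvable for every continuous $L:A\to2^A$ with compact convex values and every admissible $N$-cyclically monotone $J$ such that $|u|\le\omega(\operatorname{dist}(z,\partial A))$ for all interior points $z$ and all $u\in J(z)$.*

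(b) *Either $N<\infty$ and (1.2) holds, or $N=\infty$ and (1.3) holds.*

*The implication* (b)$\Rightarrow$(a) *holds for every convex body.*

*Proof.* Let $A$ contain the ball of radius $r$ about $a_*$. Every point $(1-s)a+sa_*$ with $a\in A$ has distance at least $rs$ from $\partial A$. So (2.1) holds with the gauge $s\mapsto\omega(rs)$, which satisfies the same integral conditions as $\omega$. Theorem 3.1 with $K=A$ gives (b)$\Rightarrow$(a). The operators of Theorem 3.2 are admissible by part (b) of that theorem, and this gives the converse. □

**Remark 3.4.** (1) Take $\beta(a,b)=a-b$, $g=0$ and $K=A$ in [5, Theorem 3.2]. The examples of Theorem 3.2 above satisfy every hypothesis of that theorem apart from (7) and the boundedness of $J(A)$. They are pseudo-monotone type II because $b\mapsto\langle J(a),b-a\rangle$ is continuous. The diagonal concavity holds because $\beta(a,\cdot)$ is affine and vanishes at $a$. Hypothesis (8) follows from monotonicity, and hypothesis (9) from continuity on polytopes. On the cylinder, $L(b)$ is a translate of one fixed segment. Shortening the parameter interval makes the Lipschitz constant of $L$ as small as we wish.

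(2) Theorem 3.1 is confined to monotone operators, normed spaces and continuous $g$, so it does not contain the statements of [5]. Within that class it covers operators which [5] excludes. For example, on $\{(x,y,t):x^2\le y\le1,\ |t|\le1\}$ let $J=\nabla(x^4y^{-3/2})$ for $y>0$ and $J=0$ for $y=0$. This operator is admissible, monotone and unbounded, and it is discontinuous at every point of the edge $y=0$. Since $|J|\le4+\frac32y^{-1/2}$, Theorem 3.1 applies to it, and to its sum with any monotone affine map.

(3) Monotonicity in Theorem 3.1 cannot be replaced by pseudo-monotonicity in the sense of Karamardian, even for bounded operators. If $J$ is as in Theorem 3.2, then $J/(1+|J|)$ is bounded, admissible and pseudo-monotone in that sense, and its problem has no solution either.

(4) The lower bounds require a rolling edge. For other convex bodies, Corollary 3.3 gives sufficient growth conditions, and we do not claim that they are necessary.
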